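# Convergence of ADMM with a large fixed penalty for nonconvex problems with polyhedral terms, with application to semi-blind image deblurring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the unmodified alternating direction method of multipliers (ADMM) for the sum of a nonconvex function with $L$-Lipschitz gradient and two nonsmooth convex functions. Suppose that the convex terms are polyhedral and that the sum is bounded below. We prove that the residuals are square summable, from every starting point, once the penalty exceeds an absolute constant times $L\kappa^2$. Here $\kappa$ measures the angles between the faces of the two terms, and the order $L\kappa^2$ cannot be lowered in general. The same result holds for Davis–Yin splitting.

We then treat the semi-blind deblurring algorithm CSeB-A of Buccini, Donatelli and Ramlau, whose convergence was left open. If the penalty is large enough, depending on the problem and on the size of the starting point, its whole primal–dual sequence converges, and the limit gives a stationary point. This holds for all data with positive flux when the total variation is anisotropic, and for almost all such data when it is isotropic. Boundedness of the iterates is proved rather than assumed.

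## 1. Introduction

### 1.1 The problem at hand

A semi-blind inverse problem is an equation $B(k,f)=g$ in which

- $f$ is the unknown;
- $g$ is available only through a noisy version $g_\delta$;
- the kernel $k$ is available only through a noisy version $k_\epsilon$.

In image deblurring, $B(k,f)=k*f=A_kf=A_fk$ is periodic convolution on a grid of $N$ pixels. Building on Bleyer and Ramlau [3], Buccini, Donatelli and Ramlau [5] minimize

$$
\begin{aligned}
J(k,f)&=H(k,f)+\alpha^{\rm TV}\|f\|_{TV}+\beta\|k\|_{TV},\\
H(k,f)&=\|k*f-g_\delta\|^2+\gamma\|k-k_\epsilon\|^2+\alpha^{\rm E}\|f\|^2,
\end{aligned}\tag{1.1}
$$

subject to $k,f\ge0$, $\mathbf 1^Tk=1$ and $\mathbf 1^Tf=\mathbf 1^Tg_\delta$. Throughout, the four parameters and the flux $\mathbf 1^Tg_\delta$ are positive. The total variation is $\|f\|_{TV}=\sum_i|D_if|$, where $D_if\in\mathbb R^2$ is the discrete gradient at pixel $i$. It is *isotropic* if $|\cdot|$ is the Euclidean norm, as in [5], and *anisotropic* if $|\cdot|$ is the $\ell^1$ norm.

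Two versions of ADMM appear in [5]. The first, SeB-A, is analysed without the constraints and under the hypothesis that the iterates stay bounded. The second, CSeB-A, has closed-form steps and is the one used in the computations. Its convergence is left open.

The difficulty is a general one. Convergence proofs for nonconvex ADMM usually bound the change of the multiplier by the change of a primal variable. This needs a smooth block whose constraint matrix is surjective. Splitting off a two-dimensional gradient together with a constraint destroys surjectivity.

### 1.2 Inspiring work

Convergence under smoothness and range conditions of this type is proved by Hong, Luo and Razaviyayn [11], Li and Pong [12], Wang, Yin and Zeng [14], and Themelis and Patrinos [13]. Without such conditions, the closest results known to us are the following.

- Zhang and Luo [18] obtain global convergence under polyhedral constraints for a modified method. It has an added smoothing sequence and a small dual step.
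- Xie, Yang and Li [15] prove local convergence of ADMM under a second-order sufficient condition.
- Yurtsever, Mangalick and Sra [17] analyse nonconvex Davis–Yin splitting with steps that shrink with the number of iterations.
- The preprint [19] treats fixed-parameter ADMM with a nonconvex constraint set. For its full splitting on a circle, it shows that no penalty threshold works for all starting points.

From [18] we take the use of a polyhedral error bound and of a potential that combines a Lagrangian with a Moreau envelope. The envelope also serves as a potential in Davis and Drusvyatskiy [6]. Inequality (3.6) below is a perturbed form of the monotonicity of residuals used by He and Yuan [9].

### 1.3 Results and outline

Our starting point is that, for a large penalty, the *second* differences of the iterates are small on average compared with the residuals. A block of $s$ consecutive iterations therefore imitates one proximal step of length $s/\omega$, where $\omega$ is the penalty. This gives an energy inequality in which the Lagrangian has a *negative* sign. No bound of dual steps by primal steps is needed.

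Section 2 describes the model. Section 3 proves the energy inequality and its consequences: Theorem 3.5 for polyhedral terms, and Theorem 3.7 for CSeB-A with a large penalty. Section 4 shows that the threshold of Theorem 3.5 has the right order, and that no threshold exists for general convex terms. The limits we obtain are stationary points and need not be global minimizers.

## 2. The model

### 2.1 Formulation

On a Euclidean space $E$, consider

$$\Phi=h+F+G .$$

The function $h$ has an $L$-Lipschitz gradient. The functions $F$ and $G$ are proper, lower semicontinuous and convex, and $\Omega=\operatorname{dom}F\cap\operatorname{dom}G$ is nonempty. A point $x$ is *stationary* if $0\in\partial\Phi(x)=\nabla h(x)+\partial(F+G)(x)$. We write $\iota_S$ and $P_S$ for the indicator function of a closed convex set $S$ and the projection onto it.

We consider two classes of problems.

**(P)** $F$ and $G$ are polyhedral, that is, their epigraphs are polyhedra.

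**(I)** $h$ is $C^2$, $\Omega$ is compact, $F=\iota_V$ for a subspace $V$, and

$$G(z)=\iota_{\mathcal P}(z^0)+\sum_{i\ge1}\beta_i\|z^i\|.$$

Here $z^0,z^1,\dots$ are the blocks of $z$, $\mathcal P$ is a polyhedron, and $\beta_i>0$.

To put (1.1) in this form, let $Af=(f,f,Df)$ and

$$G_f(b_1,b_2,b_3)=\iota_{\{b_1\ge0\}}+\iota_{\{\mathbf 1^Tb_2=\mathbf 1^Tg_\delta\}}+\alpha^{\rm TV}\sum_i|b_{3,i}|.$$

Define $G_k$ likewise, with flux $1$ and weight $\beta$. Set

$$V=\operatorname{ran}A\times\operatorname{ran}A,\quad F=\iota_V,\quad G(a,b)=G_k(a)+G_f(b),\quad h(a,b)=H(A^\dagger a,A^\dagger b).$$

We shall multiply $h$ by a $C^2$ semialgebraic cutoff equal to $1$ on a large ball. The problem is then of class (P) for anisotropic total variation and of class (I) for isotropic total variation. Using a single auxiliary variable for both constraints changes nothing below.

We often use Hoffman's bound [10]: the distance to a nonempty polyhedron is at most a constant times the violation of its defining inequalities. In particular, the distance to a nonempty intersection of two polyhedra is at most a constant times the sum of the two distances.

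### 2.2 Theoretical analysis

The *cells* of a polyhedral function are the projections of the nonvertical faces of its epigraph. The function is affine on each cell, and the relative interiors of the cells partition its domain. In class (P), let $\kappa\ge1$ be the least number such that

$$\|d\|\le\kappa\operatorname{dist}(d,U)\qquad\text{for all }d\in W\cap(U\cap W)^\perp,$$

whenever $U$ and $W$ are the direction spaces of a cell of $F$ and a cell of $G$. Thus $1/\kappa$ is the sine of the smallest Friedrichs angle between cells.

**Lemma 2.1 (Error bound).** *In class (P), if $u\in\partial F(x)$, $y\in\partial G(z)$ and $\tau>0$, then*

$$\big\|z-\operatorname{prox}_{\tau(F+G)}(z+\tau(u+y))\big\|\le\kappa\|x-z\|.$$

*Proof.* Put $e=x-z$ and $\xi=z+\tau(u+y)$. For $\sigma\in[0,1]$, let $p(\sigma)$ minimize

$$\tau F(p+\sigma e)+\tau G(p)+\tfrac12\|p-\xi\|^2 .$$

This problem is feasible for $\sigma=0$ and $\sigma=1$, hence for all $\sigma$. We have $p(1)=z$ and $p(0)=\operatorname{prox}_{\tau(F+G)}(\xi)$. By the optimality conditions, the graph of $p$ is a finite union of polyhedra. So $p$ is continuous and piecewise affine.

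In each affine piece we can choose $\sigma\ne\sigma'$ for which $p+\sigma e$ and $p$ lie in the relative interiors of the same pair of cells. Subtracting the optimality conditions on these cells shows that $d=p(\sigma)-p(\sigma')$ is orthogonal to $U\cap W$. Also $d\in W$ and $d+(\sigma-\sigma')e\in U$. Every slope of $p$ therefore has norm at most $\kappa\|e\|$. ∎

Now let $\bar x$ be a stationary point in class (I). Choose $\bar y\in\partial G(\bar x)$ with $P_V(\bar y+\nabla h(\bar x))=0$. Let $T$ be the tangent cone of $\mathcal P$ at $\bar x^0$, and define

$$\Gamma(e)=\iota_T(e^0)-\langle\bar y^0,e^0\rangle+\sum_{i\ge1:\ \bar x^i=0}\big(\beta_i\|e^i\|-\langle\bar y^i,e^i\rangle\big).$$

The function $\Gamma$ is sublinear and nonnegative, and its zero set $\mathcal C$ is a polyhedral cone. Near $\bar x$ we have

$$G(z)=G_0(z)+\Gamma(z-\bar x),\qquad\nabla G_0(\bar x)=\bar y,\tag{2.1}$$

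where $G_0$ is the sum of an affine function and the terms $\beta_i\|z^i\|$ with $\bar x^i\neq0$. Rounding off these norms near their origins makes $G_0$ convex with globally Lipschitz gradient, without changing it near $\bar x$.

**Lemma 2.2.** *Let $\eta\in\partial\Gamma(e)$ and $e'=P_{\mathcal C}e$. Then $\langle\eta,e\rangle=\Gamma(e)$, $\langle\eta,\cdot\rangle\le0$ on $\mathcal C$, and*

$$\|e-e'\|^2\le C\|e\|\,\Gamma(e),\qquad-\langle\eta,e'\rangle\le C(1+\|\eta\|)\,\Gamma(e).$$

*Proof.* The first two claims follow from sublinearity. We check the inequalities block by block, writing $\Gamma_i$ for the $i$th term.

For block $0$, Hoffman's bound gives $\|e^0-e'^0\|\le C\Gamma_0$. The same estimate is immediate when $\|\bar y^i\|<\beta_i$. Both inequalities follow for these blocks.

If $\|\bar y^i\|=\beta_i$, the cone is the ray through $\bar y^i$. For $e^i\ne0$, let $\theta$ be the angle between $e^i$ and this ray. Then $\Gamma_i=\beta_i\|e^i\|(1-\cos\theta)$, while

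$$\|e^i-e'^i\|^2\le2\|e^i\|^2(1-\cos\theta),\qquad-\langle\eta^i,e'^i\rangle=\beta_i\|e'^i\|(1-\cos\theta).\qquad∎$$

Put $\mathcal K=V\cap\mathcal C=\{d:\Phi'(\bar x;d)=0\}$ and $Q=\nabla^2(h+G_0)(\bar x)$. Neither depends on the choice of $\bar y$.

**Definition 2.3.** The stationary point $\bar x$ is *nondegenerate* if $d=0$ is the only solution of

$$d\in\mathcal K,\qquad\langle Qd,d\rangle=0,\qquad\langle Qd,d'\rangle\ge0\quad\text{for all }d'\in\mathcal K.\tag{2.2}$$

This standard condition generalizes invertibility of the Hessian. It allows saddle points, nonunique multipliers and failure of strict complementarity.

**Lemma 2.4.** *If $\bar x$ is nondegenerate, then $\|x-\bar x\|\le C\operatorname{dist}(0,\partial\Phi(x))$ near $\bar x$. The same holds for $\Phi_0=h+G_0+\iota_{\bar x+\mathcal K}$.*

*Proof.* Otherwise there are $\sigma_n\downarrow0$ and unit vectors $d_n\to d$ in $V$ such that $\Phi$ has a subgradient of size $o(\sigma_n)$ at $\bar x+\sigma_nd_n$. By (2.1),

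$$-\sigma_n\big(P_VQd_n+o(1)\big)\in\partial(\Gamma|_V)(d_n).$$

Hence $0\le\Gamma(d_n)=-\sigma_n(\langle Qd_n,d_n\rangle+o(1))$. This gives $d\in\mathcal K$ and $\langle Qd,d\rangle\le0$. Testing against $d'\in\mathcal K$ gives $\langle Qd,d'\rangle\ge0$. So $d$ solves (2.2), a contradiction. For $\Phi_0$, replace $\Gamma$ by $\iota_{\mathcal C}$. ∎

**Proposition 2.5 (Genericity).** *Fix the parameters in (1.1), with isotropic total variation. For almost every $(g_\delta,k_\epsilon)$ with positive flux, all stationary points are nondegenerate.*

*Proof.* First fix the prescribed flux $\varphi>0$ of $f$, independently of $g_\delta$. Let $R_k$ and $R_f$ be the total variation terms plus the indicators of the constraints. For $(\zeta,\varrho)\in\mathbb R^{2N}$, define

$$k=\operatorname{prox}_{R_k}(\zeta),\qquad f=\operatorname{prox}_{R_f/(2\alpha^{\rm E})}\big(-A_k^T\varrho/\alpha^{\rm E}\big),\tag{2.3}$$

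$$\Theta(\zeta,\varrho)=\Big(k*f-\varrho,\ \ k+\frac{\zeta-k+2A_f^T\varrho}{2\gamma}\Big).$$

If $(k,f)$ is stationary, then

$$\zeta=k-\nabla_kH(k,f),\qquad\varrho=k*f-g_\delta\tag{2.4}$$

satisfy (2.3) and $\Theta(\zeta,\varrho)=(g_\delta,k_\epsilon)$. The map $\Theta$ is locally Lipschitz. By Rademacher's theorem and the area formula, almost every value has the following property: at each of its preimages, $\Theta$ is differentiable with invertible derivative. Fix such data.

Work in the variables $(k,f)$. Let $\bar x$ be stationary and let $d$ solve (2.2). With $R=R_k+R_f$, we claim that for every $\tau>0$,

$$\operatorname{prox}_{\tau R}\big(\bar x+\sigma d-\tau\nabla H(\bar x+\sigma d)\big)=\bar x+\sigma d+o(\sigma)\qquad(\sigma\downarrow0).\tag{2.5}$$

Write the left side as $\bar x+\sigma d_\sigma$, and put $Q_0=Q-\nabla^2H(\bar x)\succeq0$. The vectors $d_\sigma$ are bounded. By (2.1), $d_\sigma$ minimizes

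$$d'\mapsto\frac1{2\tau}\|d'-d+\tau\nabla^2H(\bar x)d\|^2+\frac12\langle Q_0d',d'\rangle+\frac{\Gamma(d')}{\sigma}+o(1),$$

where the error is uniform on bounded sets. Every cluster point of $d_\sigma$ thus minimizes the quadratic part over $\mathcal K$. By (2.2), this minimizer is $d$, which proves (2.5).

Define $(\zeta_\sigma,\varrho_\sigma)$ by (2.4) at the point $\bar x+\sigma d$. Apply (2.5) first to the $k$-block with $\tau=1$, and then to the $f$-block with $\tau=1/(2\alpha^{\rm E})$. It shows that (2.3) returns $\bar x+\sigma d+o(\sigma)$. Consequently $\Theta(\zeta_\sigma,\varrho_\sigma)=(g_\delta,k_\epsilon)+o(\sigma)$. Invertibility of the derivative gives $(\zeta_\sigma,\varrho_\sigma)=(\zeta_0,\varrho_0)+o(\sigma)$. Since (2.3) is locally Lipschitz, $d=0$.

For fixed $\varphi$, adding a constant to $g_\delta$ changes $H$ only by a constant on the affine hull of the feasible set. The exceptional null set is therefore invariant under this operation, so its section $\mathbf 1^Tg_\delta=\varphi$ is null in that hyperplane. The union of these sections is semialgebraic, and Fubini's theorem finishes the proof. ∎

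## 3. Minimization algorithm

### 3.1 Formulation

Let $\omega$ be the penalty and put $t=1/\omega$. Collect the auxiliary variables for $Ak$ and $Af$ in $a$ and $b$, with multipliers $\mu$ and $\lambda$.

**Algorithm (CSeB-A [5]).** For $j=0,1,\dots$

$$
\begin{aligned}
b^{j+1}&=\operatorname{prox}_{tG_f}(Af^j+t\lambda^j),\\
k^{j+1}&=\arg\min_k\ H(k,f^j)+\tfrac\omega2\|Ak-a^j+t\mu^j\|^2,\\
a^{j+1}&=\operatorname{prox}_{tG_k}(Ak^{j+1}+t\mu^j),\\
f^{j+1}&=\arg\min_f\ H(k^{j+1},f)+\tfrac\omega2\|Af-b^{j+1}+t\lambda^j\|^2,\\
\mu^{j+1}&=\mu^j+\omega(Ak^{j+1}-a^{j+1}),\qquad
\lambda^{j+1}=\lambda^j+\omega(Af^{j+1}-b^{j+1}).
\end{aligned}
$$

We analyse a scheme that contains this algorithm.

**Definition 3.1.** A *splitting sequence* with step $t$ satisfies

$$z_j=\operatorname{prox}_{tG}(w_j),\quad x_j=\operatorname{prox}_{tF}(2z_j-w_j-tc_j),\quad v_j=x_j-z_j,\quad w_{j+1}=w_j+v_j,\tag{3.1}$$

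where, after the first index,

$$\|c_j-\nabla h(x_j)\|\le L(\|v_{j-1}\|+\|v_j\|).\tag{3.2}$$

The choice $c_j=\nabla h(z_j)$ is Davis–Yin splitting [7]. The choice $c_j=\nabla h(x_j)$ is Douglas–Rachford splitting. By the usual change of variables [8], the latter is classical ADMM with penalty $1/t$ for

$$\min\ h_1(x)+F_1(x)+G(z)\quad\text{subject to}\quad A_1x=z,$$

for any injective matrix $A_1$. One takes $h=h_1\circ A_1^\dagger$ and $F=F_1\circ A_1^\dagger+\iota_{\operatorname{ran}A_1}$.

Write $\Delta z_j=z_{j+1}-z_j$, and similarly for other sequences. Define

$$y_j=\frac{w_j-z_j}t\in\partial G(z_j),\qquad u_j=\frac{2z_j-w_j-tc_j-x_j}t\in\partial F(x_j).$$

Then

$$v_j=\Delta z_j+t\Delta y_j=-t(u_j+y_j+c_j),\qquad\Delta z_j=-t(u_j+y_{j+1}+c_j).\tag{3.3}$$

Thus $v_j$ measures both the primal and the dual residual. Monotonicity of $\partial G$ gives

$$\|\Delta z_j\|\le\|v_j\|,\qquad\|x_j-z_{j+1}\|\le\|v_j\|,\qquad\|\Delta x_j\|\le2\|v_j\|+\|v_{j+1}\|.\tag{3.4}$$

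**Lemma 3.2 (Reduction and boundedness).** *Fix the data and a bounded set of starting points for CSeB-A, including the multipliers. There are a cutoff of $h$ and constants $L,K,t_0$ such that, for $t\le t_0$, the iterates define a bounded splitting sequence with*

$$\limsup_{j}\big(\|y_j\|+\|v_j\|/t\big)<K.\tag{3.5}$$

*If $(w_j)$ converges, then so do all the variables of CSeB-A, and $(Ak^j,Af^j)$ has the same limit as $(z_j)$.*

*Proof. Change of variables.* We first use $h$ without cutoff. Let $P$ be the projection onto $\operatorname{ran}A$, and put $\xi_j=(Ak^j,Af^j)$. Let $p_j$ be the first block of $\nabla h(Ak^{j+1},Af^j)$, and let $q_j$ be the second block of $\nabla h(\xi_{j+1})$. The optimality conditions read

$$Ak^{j+1}=P(a^j-t\mu^j)-tp_j,\qquad Af^{j+1}=P(b^{j+1}-t\lambda^j)-tq_j,\qquad P\lambda^{j+1}=-q_j .$$

Substitution shows that (3.1) holds for $j\ge1$ with

$$
\begin{aligned}
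w_j&=(a^j+t\mu^j,\ Af^j+t\lambda^j),& z_j&=(a^j,\ b^{j+1}),\\
x_j&=(Ak^{j+1},\ 2Af^{j+1}-Af^j),& c_j&=(p_j,\ 2q_j-q_{j-1}).
\end{aligned}
$$

The extrapolation in the second block reverses the order of its updates, in the spirit of Yan and Yin [16].

*The limiting map.* Let $\Pi=P_{\operatorname{dom}G}$ and $T_0w=w+P_V(2\Pi w-w)-\Pi w$. This map is firmly nonexpansive and piecewise affine. Its fixed points are the sums $x+n$ with $x\in\Omega$ and $n\in V^\perp$ normal to $\operatorname{dom}G$ at $x$.

In the $f$-block, such an $n$ has the form $(n_1,\sigma\mathbf 1,0)$, with $n_1=-\sigma\mathbf 1$ and $\langle n_1,f\rangle=0$. Positive flux forces $\sigma=0$, and the $k$-block is similar. So the fixed point set is $\Omega$. Hoffman's bound on each affine piece, together with compactness, gives $\operatorname{dist}(w,\Omega)\le C\|w-T_0w\|$ on bounded sets. Hence, on each bounded set,

$$\operatorname{dist}(T_0w,\Omega)\le\vartheta\operatorname{dist}(w,\Omega)\qquad\text{for some }\vartheta<1.$$

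*Boundedness.* Choose $R_1$ that bounds $\operatorname{dist}(w_1,\Omega)$ and $\|\xi_1\|$ for all $t\le1$. Choose $R_2\ge R_1$ such that $\|z_j\|+\|2z_j-w_j\|\le R_2-1$ whenever $\operatorname{dist}(w_j,\Omega)\le R_1$.

Suppose that $\operatorname{dist}(w_j,\Omega)\le R_1$ and $\|\xi_j\|\le R_2$. Since $H\ge0$, the solution of each subproblem lies within $C\sqrt t$ of the minimizer of its penalty term. So $Ak^{j+1}$ is within $C\sqrt t$ of $P(a^j-t\mu^j)$, and then $Af^{j+1}$ is within $C\sqrt t$ of $Pb^{j+1}+tq_{j-1}$. For small $t$ this gives $\|\xi_{j+1}\|\le R_2$, and hence $\|c_j\|\le C$. Since $\|\operatorname{prox}_{tG}w-\Pi w\|\le Ct$, we obtain

$$\operatorname{dist}(w_{j+1},\Omega)\le\vartheta\operatorname{dist}(w_j,\Omega)+Ct .$$

For small $t$ the induction closes, and eventually $\operatorname{dist}(w_j,\Omega)\le Ct$. This implies (3.5). We may now cut off $h$ outside a fixed ball containing $\Omega$ and all the points used. Let $L'$ be a Lipschitz constant of its gradient.

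*Condition (3.2).* For $j\ge2$, the first block of $\Delta\xi_j$ is that of $\Delta x_{j-1}$. Its second block is that of $P_Vv_j$ plus $t(q_j-q_{j-1})$. If $tL'\le1/2$, then (3.4) gives

$$\|\Delta\xi_j\|\le4(\|v_{j-1}\|+\|v_j\|).$$

The gradients in $c_j$ are evaluated within $2\|\Delta\xi_j\|$ of $x_j$. So (3.2) holds with $L=32L'$. The last assertion follows from the bound on $\Delta\xi_j$ and the change of variables. ∎

### 3.2 Theoretical analysis: the energy inequality

In this subsection and the next, $C$ denotes absolute constants. Consider any splitting sequence, and put $r_j=\max_{j-1\le i\le j+2}\|v_i\|$.

**Lemma 3.3 (Small acceleration).** *With $U_j=\|v_j\|^2+\|v_j+v_{j+1}\|^2$, we have*

$$\|v_{j+1}\|^2+\|\Delta v_j\|^2\le\|v_j\|^2+CtL\sum_{i=j-1}^{j+1}\|v_i\|^2,\tag{3.6}$$

$$\|\Delta^2z_j\|^2\le U_j-U_{j+1}+CtLr_j^2.\tag{3.7}$$

*Proof.* Let a prime denote the difference between the values at two indices, and let $w^+=w+v=x+ty$. By (3.3),

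$$\|(w^+)'\|^2+\|v'\|^2+2t\langle y',z'\rangle+2t\langle u',x'\rangle=\|w'\|^2-2t\langle c',x'\rangle.\tag{3.8}$$

Both inner products on the left are nonnegative. For the indices $j+1$ and $j$, the bounds (3.2) and (3.4) give (3.6). For the indices $j+2$ and $j$, they give

$$2t\langle y_{j+2}-y_j,z_{j+2}-z_j\rangle\le\|v_j+v_{j+1}\|^2-\|v_{j+1}+v_{j+2}\|^2+CtLr_j^2.$$

By the parallelogram identity and monotonicity,

$$\langle\Delta^2y_j,\Delta^2z_j\rangle+\langle y_{j+2}-y_j,z_{j+2}-z_j\rangle=2\langle\Delta y_j,\Delta z_j\rangle+2\langle\Delta y_{j+1},\Delta z_{j+1}\rangle\ge0.$$

Since $\Delta v_j=\Delta^2z_j+t\Delta^2y_j$, it follows that

$$\|\Delta^2z_j\|^2\le\|\Delta v_j\|^2+2t\langle y_{j+2}-y_j,z_{j+2}-z_j\rangle .$$

Inserting the two previous bounds gives (3.7). ∎

Fix an integer $s\ge2$, put $\tau=st$, and assume $\tau L\le1/4$. Let $R$ be *any* proper lower semicontinuous convex function. Usually $R=F+G$, but we shall also need a local model. Define

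$$M(z)=\min_p\Big\{h(p)+R(p)+\frac{\|p-z\|^2}{2\tau}\Big\},$$

and let $\pi(z)$ be the unique minimizer. The map $\pi$ is $2$-Lipschitz, and $\nabla M(z)=(z-\pi(z))/\tau$. Set

$$
\begin{aligned}
\Lambda_j&=h(x_j)+F(x_j)+G(z_j)+\langle y_j,v_j\rangle,&\Psi_j&=8M(z_j)-\Lambda_j,\\
d_j&=(\pi(z_j)-z_j)/s,&m_j&=\max_{j-1\le i\le j+s+1}\|v_i\|,
\end{aligned}
$$

and

$$\rho_j=\big\|z_{j+1}-\operatorname{prox}_{\tau R}\big(z_{j+1}+\tau(u_j+y_{j+1})\big)\big\|.$$

**Proposition 3.4 (Energy inequality).** *There is an absolute constant $c_0\in(0,1/4]$ such that, if $s^2tL\le c_0$, then for all $j_0<j_1$,*

$$\frac14\sum_{j=j_0}^{j_1-1}\big(\|v_j\|^2+\|d_j\|^2\big)\le t(\Psi_{j_0}-\Psi_{j_1})+Cs^2m_{j_0}^2+Cs\,m_{j_1}^2+\frac C{s^2}\sum_{j=j_0}^{j_1-1}\rho_{j+s-1}^2.\tag{3.9}$$

*Proof. The Lagrangian.* Use the subgradient inequalities for $F$ and $G$ at $x_j$ and $z_j$, and Taylor's formula for $h$. With (3.3), they give

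$$
\begin{aligned}
t\Delta\Lambda_j&\ge t\langle c_j+u_j+y_j,\Delta x_j\rangle+t\langle\Delta y_j,v_{j+1}\rangle-CtLr_j^2\\
&=\|v_j\|^2-\langle v_j+v_{j+1},\Delta z_j\rangle-CtLr_j^2\\
&\ge\tfrac34\|v_j\|^2-\tfrac14\|v_{j+1}\|^2-2\|\Delta z_j\|^2-CtLr_j^2 .
\end{aligned}
$$

*The envelope.* Testing the definition of $M(z_{j+1})$ with $\pi(z_j)$ gives

$$
\begin{aligned}
t\big(M(z_{j+1})-M(z_j)\big)&\le-\langle d_j,\Delta z_j\rangle+\tfrac1{2s}\|\Delta z_j\|^2\\
&\le\tfrac12\|d_j-\Delta z_j\|^2-\tfrac12\|d_j\|^2-\tfrac14\|\Delta z_j\|^2.
\end{aligned}
$$

The terms in $\|\Delta z_j\|^2$ cancel in $\Psi$, and we obtain

$$t\Delta\Psi_j\le4\|d_j-\Delta z_j\|^2-4\|d_j\|^2-\tfrac34\|v_j\|^2+\tfrac14\|v_{j+1}\|^2+CtLr_j^2.\tag{3.10}$$

*Comparison with one long proximal step.* Put $n=j+s-1$ and $\sigma_j=\sum_{i=j}^{n-1}\|\Delta^2z_i\|$. Both $s\Delta z_j$ and $s\Delta z_n$ are within $s\sigma_j$ of $z_{n+1}-z_j$. By (3.3) and the definition of $\pi$,

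$$z_{n+1}+\tau(u_n+y_{n+1})=z_{n+1}-s\Delta z_n-\tau c_n,$$

$$\pi(z_j)=\operatorname{prox}_{\tau R}\big(z_j-\tau\nabla h(\pi(z_j))\big).$$

The proximal map is nonexpansive, and $\|c_n-\nabla h(z_{n+1})\|\le3Lr_n$. Hence

$$\|z_{n+1}-\pi(z_j)\|\le\rho_n+s\sigma_j+3\tau Lr_n+\tau L\|z_{n+1}-\pi(z_j)\|,$$

and therefore

$$\|d_j-\Delta z_j\|\le3\sigma_j+2\rho_n/s+6tLr_n.\tag{3.11}$$

*Summation.* Let $S=\sum_{j=j_0}^{j_1-1}\|v_j\|^2$. The sum of $r_i^2$ over all the indices involved is at most $C(S+m_{j_0}^2+sm_{j_1}^2)$. By Cauchy–Schwarz and (3.7),

$$\sum_{j=j_0}^{j_1-1}\sigma_j^2\le s^2\sum_{i=j_0}^{j_1+s-3}\|\Delta^2z_i\|^2\le Cs^2m_{j_0}^2+Cs^2tL\,(S+m_{j_0}^2+sm_{j_1}^2).$$

Now sum (3.10) and use (3.11). The residual terms contribute at most $-S/2+m_{j_1}^2/4$. The errors proportional to $S$ total at most $Cc_0S$, which is at most $S/4$ for small $c_0$. ∎

### 3.3 Theoretical analysis: polyhedral terms

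**Theorem 3.5.** *There is an absolute constant $c_*>0$ with the following property. Let $\Phi$ be of class (P) and bounded below, and let $tL\kappa^2\le c_*$. Then every splitting sequence satisfies:*

*(a) $\sum_j\|v_j\|^2<\infty$, and every cluster point of $(z_j)$ is stationary.*

*(b) If $\Phi$ is coercive and $0\in\operatorname{int}(\operatorname{dom}F-\operatorname{dom}G)$, then $(w_j)$ is bounded.*

*(c) If $(w_j)$ is bounded and $h$ is semialgebraic, then $\sum_j\|v_j\|<\infty$, so $(w_j)$ converges.*

*Proof.* Take $R=F+G$. Lemma 2.1 and (3.4) give $\rho_j\le\kappa\|v_j\|$. Choose $s=\lceil C_1\kappa\rceil$ with $C_1$ a large absolute constant. The last term of (3.9) is then at most $\frac18\sum\|v_j\|^2+sm_{j_1}^2$. Choose $c_*$ so that $s^2tL$ is small enough for Proposition 3.4 and for the absorptions below. In this proof, $K$ denotes constants that may depend on everything except the running index.

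(a) Put $\zeta_j=\nabla h(x_j)+u_j+y_j$, so that $t\|\zeta_j\|\le2m_j$. For every $p$,

$$\Phi(p)\ge\Lambda_j+\langle\zeta_j,p-x_j\rangle-\tfrac L2\|p-x_j\|^2 .$$

Adding $\|p-z_j\|^2/(2\tau)$ and minimizing gives $tM(z_j)\ge t\Lambda_j-Csm_j^2$. Fix $j_0$ and write $S=\sum_{j_0\le j<j_1}(\|v_j\|^2+\|d_j\|^2)$. Then (3.9) becomes

$$\tfrac18S+7tM(z_{j_1})\le K+Csm_{j_1}^2 .$$

Summing (3.6) gives $m_{j_1}^2\le K+CtL(S+sm_{j_1}^2)$, and hence $m_{j_1}^2\le K+CtLS$. Consequently

$$\tfrac1{16}S+7tM(z_{j_1})\le K.\tag{3.12}$$

Since $M\ge\inf\Phi$, both $\sum\|v_j\|^2$ and $\sum\|d_j\|^2$ are finite. Every cluster point of $(z_j)$ is thus a fixed point of $\pi$, that is, a stationary point.

(b) By (3.12), $M(z_j)$ is bounded above. Coercivity then bounds $(z_j)$, and (3.3) bounds $(u_j+y_j)$. Suppose $(y_j)$ were unbounded. A subsequence of $y_j/\|y_j\|$ would converge to a unit vector $y$ such that, at some point of $\Omega$, $y$ is normal to $\operatorname{dom}G$ and $-y$ is normal to $\operatorname{dom}F$. This contradicts the interiority assumption.

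(c) We use the Łojasiewicz inequality [4, Theorem 3.1]. If $\phi$ is semialgebraic, has closed domain and is continuous on it, then near each critical point $\bar p$ there is $\theta\in(1/2,1)$ such that

$$|\phi(p)-\phi(\bar p)|^\theta\le K\operatorname{dist}(0,\partial\phi(p)).$$

Apply it to $M$ and to $(x,z,y)\mapsto h(x)+F(x)+G(z)+\langle y,x-z\rangle$. At the $j$th iterate these functions have the subgradients $-d_j/t$ and $(\zeta_j,0,v_j)$. By (3.11), both have norm at most $Km_j$.

The cluster sets are compact and connected, and they consist of critical points. Both functions are therefore constant on them. It follows that $\Psi_j$ has a limit $\Psi_\infty$, and that $|\Psi_j-\Psi_\infty|\le Km_j^{1/\theta}$ for some $\theta\in(1/2,1)$.

Put $T_j=\sum_{i\ge j}\|v_i\|^2$. Letting $j_1\to\infty$ in (3.9) gives $T_j\le Km_j^{1/\theta}$. Hence

$$T_{j+s+2}^{2\theta}\le K(T_{j-1}-T_{j+s+2}).$$

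As in [1], this recurrence gives $T_j=O(j^{-1/(2\theta-1)})$. Since $1/(2\theta-1)>1$, Cauchy–Schwarz on dyadic blocks yields $\sum\|v_j\|<\infty$. ∎

### 3.4 Theoretical analysis: isotropic total variation

Lemma 2.1 is not available for sums of Euclidean norms. We instead confine the iterates to a ball of radius $O(t^{2/3})$ around one stationary point, and compare there with the local model $\Phi_0$.

**Proposition 3.6.** *Let $\Phi$ be of class (I), and suppose that all its stationary points are nondegenerate. For every $K$ there is $t_0>0$ such that $(w_j)$ converges for every splitting sequence that has step $t\le t_0$ and satisfies (3.5). The limit of $(z_j)$ is stationary.*

*Proof.* Here $c,C>0$ may depend on $\Phi$, $L$ and $K$, but not on $t$ or on the sequence. All statements concern small $t$ and large $j$. By Lemma 2.4 and compactness, the set $\Sigma$ of stationary points is finite, and

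$$\operatorname{dist}(p,\Sigma)\le C\operatorname{dist}(0,\partial\Phi(p))\qquad(p\in\Omega).\tag{3.13}$$

*Step 1: approximate subgradients.* Take $\nu$ with $\limsup\|v_j\|<\nu\le Kt$, and put $\tilde z_j=P_\Omega z_j$. Hoffman's bound gives $\|\tilde z_j-z_j\|\le C\nu$. The vectors $y_j$, $c_j$ and $u_j$ are bounded by $C$, and $G$ is Lipschitz on its domain. So, for $p\in\Omega$,

$$G(p)\ge G(\tilde z_j)+\langle u_j+y_{j+1},p-\tilde z_j\rangle-C\nu.\tag{3.14}$$

Adding Taylor's inequality for $h$ and using (3.3), we get

$$\Phi(p)\ge\Phi(\tilde z_j)-t^{-1}\langle\Delta z_j,p-z_j\rangle-\tfrac L2\|p-z_j\|^2-C\nu.\tag{3.15}$$

*Step 2: the position is controlled by the speed.* Let $M_0$ and $\pi_0$ be the envelope and the proximal map of $\Phi$ with the fixed parameter $1/(4L)$. Write $\delta_j=\operatorname{dist}(z_j,\Sigma)$ and $p=\pi_0(z_j)$. By (3.13), $\|p-z_j\|\ge c\delta_j$. By minimality of $p$,

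$$\Phi(\tilde z_j)\ge\Phi(p)+2L\|p-z_j\|^2-C\nu^2 .$$

Combine this with (3.15), and test $M_0(z_{j+1})$ with $p$. This gives

$$M_0(z_{j+1})\le M_0(z_j)-2ct\delta_j^2+Ct\nu .$$

So $M_0$ drops by at least $ct\delta_j^2$ unless $z_j$ lies in a ball of radius $C\sqrt\nu$ around a point of $\Sigma$. Since $M_0$ is bounded below, these balls are visited infinitely often.

Among the centres whose balls are visited infinitely often, let $\bar x$ have the least value of $\Phi$. In each ball, and one step after leaving it, $M_0$ differs by at most $C\nu$ from the value of $\Phi$ at the centre. A late excursion from the ball of $\bar x$ to the next ball can therefore lower $M_0$ by at most $C\nu$.

Suppose such an excursion reaches a distance $\ell'\ge C'\sqrt\nu$ from $\bar x$, where $\ell'$ is at most half the distance from $\bar x$ to the rest of $\Sigma$. Each step has length at most $\nu$, so at least $\ell'/(4\nu)$ steps have $\delta_j\ge\ell'/2$. Hence $t\ell'^3/\nu\le C\nu$. Since $\nu^2/t\le K^2t$, the excursion stays close to $\bar x$ and returns to the same ball.

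With $\ell=\limsup\|z_j-\bar x\|$ and $\nu_*=\limsup\|v_j\|$, we conclude that

$$\ell^3\le C\big(\nu_*^2/t+\nu_*^{3/2}\big).\tag{3.16}$$

*Step 3: the speed is controlled by the position.* Apply Proposition 3.4 with $R=F+G$ and $s=\lfloor c_1t^{-1/2}\rfloor$, where $c_1$ is a small constant chosen below.

By (3.14), $u_j+y_{j+1}$ is a $C\nu$-subgradient of $R$ at $\tilde z_j$. An $\varepsilon$-subgradient $\eta$ at a point $z$ satisfies $\|z-\operatorname{prox}_{\tau R}(z+\tau\eta)\|^2\le\tau\varepsilon$, as one sees by adding the two subgradient inequalities. So $\rho_j^2\le C\tau\nu$.

Stationarity gives $\Phi(p)\ge\Phi(\bar x)-\frac L2\|p-\bar x\|^2$ for all $p$. This bounds $\Phi(\tilde z_j)$ and $M(z_j)$ from below. Inequality (3.15) with $p=\bar x$ bounds $\Phi(\tilde z_j)$ from above. Moreover, $M(z_j)\le\Phi(\tilde z_j)+C\nu$ and $|\Lambda_j-\Phi(\tilde z_j)|\le C\nu$. Together these give

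$$|\Psi_j-7\Phi(\bar x)|\le C(\ell^2+\nu+\ell\nu/t).$$

On a window with $j_1-j_0=\lceil1/t\rceil$, (3.9) therefore yields

$$S=\sum_{j=j_0}^{j_1-1}\|v_j\|^2\le C\big(t\ell^2+t\nu+\ell\nu+s^2\nu^2+\nu/s\big).$$

Sum (3.6) from $j$ to $j_1-1$, and average over $j$ in the window. This gives $\|v_{j_1}\|^2\le Ct(S+\nu^2)$. Passing to the upper limit and letting $\nu\downarrow\nu_*$, we get

$$\nu_*^2\le C\big(t^2\ell^2+t^2\nu_*+t\ell\nu_*+c_1^2\nu_*^2+t\nu_*/s\big),$$

with $C$ independent of $c_1$. Fix $c_1$ small enough to absorb the fourth term. Then $\nu_*\le C(t\ell+t^{3/2})$, and (3.16) gives $\ell\le Ct^{2/3}$. So $e_j=z_j-\bar x$ eventually satisfies

$$\|e_j\|\le Ct^{2/3}.\tag{3.17}$$

*Step 4: the energy inequality for the local model.* With the notation of (2.1), put

$$\eta_j=y_j-\nabla G_0(z_j)\in\partial\Gamma(e_j),\qquad\Gamma_j=\Gamma(e_j).$$

Keep the same $s$, but now take $R=G_0+\iota_{\bar x+\mathcal K}$. Note that $\|e_j\|\le\tau$, by (3.17).

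To estimate $\rho_{j-1}$, let $e'=P_{\mathcal C}e_j$ and $e''=P_{\mathcal C}(e'+\tau\eta_j)$. Lemma 2.2 gives

$$\|e_j-e'\|^2\le C\tau\Gamma_j,\qquad\|e''-e'\|^2\le\tau\langle\eta_j,e''-e'\rangle\le C\tau\Gamma_j .$$

The vector $e'+\tau\eta_j-e''$ is normal to $\mathcal C$ at $e''$, and $u_{j-1}\in V^\perp$. Lemma 2.1, applied to $\iota_V$ and $\iota_{\mathcal C}$, gives

$$\big\|e''-P_{\mathcal K}\big(e'+\tau(u_{j-1}+\eta_j)\big)\big\|\le C\operatorname{dist}(e'',V).$$

Since $\operatorname{dist}(e_j,V)\le\|v_j\|$, it follows that

$$\big\|e_j-P_{\mathcal K}\big(e_j+\tau(u_{j-1}+\eta_j)\big)\big\|\le C\big(\|v_j\|+\sqrt{\tau\Gamma_j}\big).$$

The point $p=\operatorname{prox}_{\tau R}(z_j+\tau(u_{j-1}+y_j))$ satisfies

$$p-\bar x=P_{\mathcal K}\big(e_j+\tau(u_{j-1}+\eta_j)+\tau(\nabla G_0(z_j)-\nabla G_0(p))\big).$$

The last term has norm at most $C\tau\rho_{j-1}$ and can be absorbed. Hence

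$$\rho_{j-1}^2\le C(\|v_j\|^2+\tau\Gamma_j).$$

Next, $\pi$ fixes $\bar x$, and $(z_j-\pi(z_j))/\tau\in\partial\Phi_0(\pi(z_j))$. Lemma 2.4 for $\Phi_0$ therefore gives $t\|e_j\|\le C\|d_j\|$.

Fix a large $j_0$ and put $\mathcal S=\sum_{j=j_0}^{j_1-1}(\|v_j\|^2+t^2\|e_j\|^2)$. Write $O(1)$ for quantities that stay bounded as $j_1\to\infty$ with $t$ fixed. Then (3.9) gives

$$\mathcal S\le O(1)+Ct\,\mathcal S+Ct^{3/2}\sum_{j=j_0}^{j_1-1}\Gamma_j.\tag{3.18}$$

*Step 5: the multipliers control $\Gamma$.* Let $P^\perp=I-P_V$, $\bar w=\bar x+t\bar y$ and $Y_j=\|P^\perp(w_j-\bar w)\|^2$. We have $P^\perp v_j=-P^\perp e_j$ and $P^\perp(w_{j+1}-\bar w)=tP^\perp(y_j-\bar y)$. So

$$Y_j-Y_{j+1}\ge2t\langle P^\perp e_j,y_j-\bar y\rangle\ge2t\langle P^\perp e_j,\eta_j\rangle-Ct\|v_j\|\|e_j\|.$$

Put $\hat e=P_{\mathcal K}e_j$. Since $\hat e\in V\cap\mathcal C$, Lemma 2.2 gives

$$\langle P^\perp e_j,\eta_j\rangle=\langle e_j-\hat e,\eta_j\rangle-\langle e_j-\hat e,P_V\eta_j\rangle\ge\Gamma_j-\|e_j-\hat e\|\,\|P_V\eta_j\|.$$

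By Hoffman's bound and Lemma 2.2,

$$\|e_j-\hat e\|\le C\big(\|v_j\|+\sqrt{\|e_j\|\Gamma_j}\big).$$

By (3.2), (3.3) and the stationarity of $\bar x$,

$$t\|P_V\eta_j\|\le C(r_j+t\|e_j\|).$$

Young's inequality and (3.17) now give

$$t\Gamma_j\le Y_j-Y_{j+1}+Ct^{-1/3}\big(r_j^2+t^2\|e_j\|^2\big).$$

Inserting this in (3.18), we obtain $\mathcal S\le O(1)+Ct^{1/6}\mathcal S$. For small $t$ it follows that $\sum_j(\|v_j\|^2+\|e_j\|^2)<\infty$. In particular $z_j\to\bar x$.

*Step 6: convergence of the multipliers.* Let $y^*$ be a cluster point of $(y_j)$. Then $w^*=\bar x+ty^*$ generates a constant splitting sequence. The identity (3.8), applied to $w_j$ and $w^*$, gives

$$\|w_{j+1}-w^*\|^2\le\|w_j-w^*\|^2+Ct(\|e_j\|^2+r_j^2).$$

The errors are summable, and a subsequence of $(w_j)$ tends to $w^*$. So the whole sequence does. ∎

### 3.5 Theoretical analysis: convergence of CSeB-A

**Theorem 3.7.** *Fix the grid and positive parameters $\gamma,\alpha^{\rm E},\alpha^{\rm TV},\beta$, and let $\mathbf 1^Tg_\delta>0$. Assume that one of the following holds:*

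*(a) the total variation is anisotropic;*

*(b) the total variation is isotropic and all stationary points are nondegenerate, which is the case for almost every $(g_\delta,k_\epsilon)$.*

*Then for every bounded set of starting points there is $\omega_0$ with the following property. For every fixed $\omega\ge\omega_0$ and every starting point in that set, the primal variables, the auxiliary variables and the multipliers of CSeB-A all converge. The limit of $(k^j,f^j)$ is a stationary point of (1.1) under the nonnegativity and flux constraints.*

*Proof.* By Lemma 3.2, the iterates define a bounded splitting sequence that satisfies (3.5), with $L$ and $K$ independent of $\omega$. The function $\Phi$ is bounded below because $\Omega$ is compact. In case (a), apply Theorem 3.5(a) and (c). In case (b), apply Proposition 3.6. The last assertion of Lemma 3.2 transfers the convergence to CSeB-A. The claim about almost all data is Proposition 2.5. ∎

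## 4. Examples

### 4.1 The order of the threshold

In $\mathbb R^2$, let $F$ and $G$ be the indicators of two lines through the origin that meet at an angle $\theta\in(0,\pi/4]$. Let $h=-\frac L2\|\cdot\|^2$. Then $\kappa=1/\sin\theta$, and $\Phi$ is bounded below. The case $h=0$ is analysed in [2].

Take the line of $G$ as the first axis. For $tL<1$, ADMM is the linear iteration

$$w_{j+1}=\begin{pmatrix}q\cos^2\theta&-q\cos\theta\sin\theta\\ q\cos\theta\sin\theta&1-q\sin^2\theta\end{pmatrix}w_j,\qquad q=\frac1{1-tL}.$$

Its determinant is $q\cos^2\theta$.

- If $tL\kappa^2>1$, the determinant exceeds $1$, and almost every orbit is unbounded.
- If $tL\kappa^2=1$, the determinant is $1$ and the trace is $2-\tan^2\theta$. Every nonzero orbit then stays on an ellipse and does not converge.

The condition of Theorem 3.5 is therefore optimal up to the constant $c_*$.

### 4.2 General convex terms

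Let $\sigma_n=\theta_n=2^{-n}$ for $n\ge1$. In $\mathbb R^3$, take $h=-\frac12\|\cdot\|^2$, $F=\iota_{\{x_2=0\}}$ and

$$G(x)=\iota_{[-2,2]^3}(x)+\sup_n\Big\{\sigma_nx_3-\tfrac12\sigma_n^2+|x_2\cos\theta_n-x_1\sin\theta_n|\Big\}.$$

Near $(0,0,\sigma_n)$, only the $n$th term is active. Take $t=\sin^2\theta_n$. Start with third coordinate $(1+t)\sigma_n$ and with a small nonzero vector in the first two coordinates.

The third coordinate then stays constant, and the other two follow a small ellipse as in Section 4.1. So ADMM has bounded nonconvergent orbits for arbitrarily large penalties. Convexity of $F$ and $G$ and compactness of the feasible set are thus not enough, even when $G$ is Lipschitz on its domain.

## 5. Conclusions and future work

We have proved the following.

- For a smooth nonconvex function plus two polyhedral convex functions, with sum bounded below, ADMM and Davis–Yin splitting have square summable residuals once the fixed penalty exceeds a constant times $L\kappa^2$. This order is optimal.
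- For a large fixed penalty, the iterates of CSeB-A are bounded for all data with positive flux.
- They converge to a stationary point for all such data with anisotropic total variation, and for almost all such data with isotropic total variation.

The following questions remain open.

- Does CSeB-A converge for the exceptional isotropic data?
- Can $\omega_0$ in Theorem 3.7 be bounded in a way that is useful in practice? Our constants depend on the grid and on the data.
- Can the convex terms be replaced by nonconvex priors?
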